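# A Short Proof of Subspace Tracking for Robust Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienstock, Jeong, Shukla and Yun showed that the noisy power method follows the principal subspace of a drifting spiked covariance model, with an error of cube-root order in the drift. We give a short proof of this theorem for independent bounded or sub-Gaussian observations, under their conditions on the gap and the block size. One scalar inequality, used twice, replaces their two families of auxiliary subspaces.

Their transient term needs a correction, since it is false for short horizons. We prove it with a corrected prefactor for every horizon, and as printed after logarithmically many blocks. The same argument, with the same correction, gives their guarantee for Oja's algorithm for bounded observations and a gap of at least $12/17$. We also reprove their Gaussian lower bound when the critical time is at least one, and show that it can fail otherwise.

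## 1 Introduction

Streaming principal component analysis (PCA) estimates a $k$-dimensional subspace of $\mathbb R^p$ in one pass over $T$ observations. In the model of Bienstock et al. [1, 2], the covariance has spectral gap $\delta$ and moves by at most $\Gamma$ at each step. Their main theorem ([1, Theorem 2], [2, Theorem 3]) states that the noisy power method, with a tuned block size $B$, finds the terminal subspace up to an error of order $\Gamma^{1/3}$ plus a transient of order $0.7^{T/B}$.

The difficulty is the random start. Its overlap with the signal can be much smaller than the perturbation in one block, so the angle to the target need not improve at each iteration. The original proof therefore builds a sequence of $(p-k)$-dimensional subspaces backward in time and a sequence of $k$-dimensional subspaces forward in time. It then compares the iterate with both.

We follow a single number instead. For the projection $P$ onto the current signal space, it is
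$$\|(I-P)x\|-\epsilon\|Px\|.$$
This number obeys a linear one-step inequality for every vector $x$, however poorly aligned. Our contributions are as follows.

1. (Noisy power method; Section 5.1) Theorem 2 bounds the error for every gap, block size and horizon, under a moment condition covering the models of both [1] and [2]. Under their conditions on the gap and block size it gives their rate. The printed transient holds once there are at least $26\log(9pT)$ blocks. Without a burn-in it is false (Appendix F).
2. (Oja's algorithm; Section 5.2) The same lemma gives the bound of [1, Theorem 3], with the same correction. Here the observations are bounded, $\delta\ge12/17$, and the inverse learning rate is an integer dividing $T$.
3. (Lower bound; Section 4) For Gaussian observations and $p>2k$, rotating one vector proves the lower bound of [1, Theorem 1] whenever the critical time is at least one. This condition cannot be omitted (Appendix F).

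**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_k$ for the $k$-th largest singular value. If two $k$-dimensional subspaces have orthogonal projections $P$ and $P'$, their distance is
$$d=\|P-P'\|=\|(I-P)P'\|\le1.$$
In an argument of $d$, a matrix stands for its range. Throughout, $1\le k<p$ and $h=\log(4pT^2)$.

## 2 Related work

**Streaming PCA.** Hardt and Price [3] analyze the noisy power method for a fixed matrix. They require the noise along the signal to be small compared with the initial overlap. The two estimates that open our proof are of the kind used in their Lemma 2.3 and in [1, Lemmas 9 and 10]. Those arguments take a quotient of the estimates, whereas we take a difference. Treating a whole run as one random matrix applied to an independent start goes back at least to Jain et al. [4].

**PCA under drift.** The model, the cube-root rate, the bias and variance split within a block, and the virtual blocks for Oja's algorithm all come from [1]. The revision [2] allows sub-Gaussian data and organizes both upper bounds around one convergence theorem. It retains the forward and backward subspaces, and we know of no proof that avoids them. Luo et al. [5] study Oja-type updates under drift, but measure dynamic regret rather than terminal distance.

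**Cone criteria.** Indefinite Lyapunov functions are classical in hyperbolic dynamics; see Lewowicz [6] and Wojtkowski [7]. The idea of a one-step inequality that holds for an interval of multipliers belongs to that theory. Bochi and Gourmelon [8] relate invariant cones to singular value gaps of products. Our contribution is an elementary finite-horizon version that suffices for the tracking theorem. No result from these papers is used.

## 3 Mathematical framework

Let $A_t\in\mathbb R^{p\times k}$ be deterministic. Put $H_t=A_tA_t^\top$ and $\Sigma_t=H_t+\sigma^2I$.

**Definition 1** ([1, 2]). For $0<\delta\le\tilde\delta$ and $\Gamma\ge0$, the sequence $(A_t)_{t=1}^T$ belongs to $\mathrm{Tu}(\delta,\Gamma)$ if
$$s_k(H_t)\ge\delta,\qquad \|H_t\|\le\tilde\delta,\qquad \|H_t-H_{t-1}\|\le\Gamma .$$

All sequences below belong to this set. Let $\Pi_t$ project onto $\operatorname{ran}A_t$. Since $(I-\Pi_t)H_t=0$ and $\Pi_{t'}=H_{t'}H_{t'}^+$,
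$$\|\Pi_t-\Pi_{t'}\|=\|(I-\Pi_t)(H_{t'}-H_t)H_{t'}^+\|\le|t-t'|\,\Gamma/\delta. \tag{1}$$

**Assumption 1.** The observations $x_t$ are independent, and $X_t=x_tx_t^\top-\Sigma_t$ has mean zero. There are $\mathcal M,\mathcal V>0$ such that, for all unit vectors $w$ and integers $m\ge2$,
$$\mathbb E\big[\|X_t\|^{m-2}\|X_tw\|^2\big]\le\tfrac{m!}{2}\,\mathcal M^{m-2}\,\mathcal V.$$

This covers both original settings.

- In the *bounded model* of [1], $\|X_t\|\le\mathcal M$ almost surely and $\|\mathbb EX_t^2\|\le\mathcal V$. The moment bound is immediate.
- In the *sub-Gaussian model* of [2], $x_t=\Sigma_t^{1/2}z_t$. The entries of the $z_t$ are independent and centered, with variance one and $\psi_2$-norm at most a constant $\kappa$. Appendix C.2 verifies the moment bound with
$$\mathcal M=C_\kappa(p\sigma^2+k\tilde\delta),\qquad \mathcal V=(\sigma^2+\tilde\delta)\mathcal M. \tag{2}$$
In particular, $\mathcal M\delta\le\mathcal V$.

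## 4 Minimax lower bound

Put $N=p\sigma^2(\sigma^2+\delta)/\delta^2$ and $\gamma=\min\{\Gamma/\delta,\sqrt N\}$.

**Theorem 1** (Lower bound). *Let $p>2k$ and $\sigma>0$, and let $x_t\sim\mathcal N(0,\Sigma_t)$ be independent. For every estimator $\phi$ of a $k$-dimensional subspace, some sequence in $\mathrm{Tu}(\delta,\Gamma)$ has*
$$\mathbb E\,d(A_T,\phi)\ge\tfrac1{20}\min\Big\{1,\ (\gamma N)^{1/3}+\sqrt{N/T}\Big\}.$$

The statement in [1, 2] has $\Gamma/\delta$ in place of $\gamma$. The two agree exactly when the critical time $T_c=(N\delta^2/\Gamma^2)^{1/3}$ is at least one.

The proof, in Appendix B, keeps the late rotation of [1]. It applies Assouad's method [9, Chapter 2] to one vector, so it needs no packing of the Grassmannian.

## 5 Convergence analysis

Both algorithms start from a $p\times k$ standard Gaussian matrix $G$, independent of the data. Both repeat an update of the form
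$$\hat U(\ell)=\text{Gram-Schmidt}\big(S_\ell\,\hat U(\ell-1)\big),\qquad \hat U(0)=G. \tag{3}$$
If rank is lost, the basis may be completed arbitrarily.

### 5.1 Noisy power method

The method takes $L=\lfloor T/B\rfloor$ steps, with
$$S_\ell=\frac1B\sum_{t=(\ell-1)B+1}^{\ell B}x_tx_t^\top .$$
We use the reference times $t_\ell=T-(L-\ell)B$, so that $t_L=T$, and we set
$$s=\sqrt{2\mathcal Vh/B}+2\mathcal Mh/B .$$

**Lemma 1** (Block error). *Under Assumption 1, with probability at least $1-1/(2T)$,*
$$\max_{\ell\le L}\|S_\ell-\Sigma_{t_\ell}\|\le s+2B\Gamma .$$

As in [1], this follows from the matrix Bernstein inequality (Appendix C).

**Theorem 2** (Noisy power method under drift). *Let Assumption 1 hold, and let $1\le B\le T$ and $0<\xi<1$.*

*(a) With probability at least $1-1/(2T)-\xi-e^{-p/2}$,*
$$d(A_T,\hat U(L))\le\frac{16}{\delta}\Big(s+\big(3+\tfrac{\sigma^2}{\delta}\big)B\Gamma\Big)+\frac{3\sqrt{pk}}{\xi}\Big(\frac{8\sigma^2+\delta}{8\sigma^2+7\delta}\Big)^{L}.$$

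*(b) Suppose also that $\delta\ge\frac{12}{17}\sigma^2$, $\Gamma>0$ and $B=\Theta\big((\mathcal Vh/\Gamma^2)^{1/3}\big)$. Suppose that either $B=\Omega(\mathcal M^2h/\mathcal V)$ or $\mathcal M\delta\le\mathcal V$. Then, with the same probability,*
$$d(A_T,\hat U(L))\le O\Big(\frac{(\mathcal Vh\Gamma)^{1/3}}{\delta}\Big)+\frac{3\sqrt{pk}}{\xi}\Big(\frac{37}{55}\Big)^{L}.$$

*(c) If in addition $L\ge26\log(9pT)$, then with probability at least $1-1/T-e^{-p/2}$,*
$$d(A_T,\hat U(L))\le O\Big(\frac{(\mathcal Vh\Gamma)^{1/3}}{\delta}\Big)+0.7^{T/B}.$$

The first alternative in (b) is the condition under which [1, Appendix E.1] bounds the block error. The second is automatic in the sub-Gaussian model. No smallness assumption on $\Gamma$ is needed. Part (b) implies the bound that the original argument yields once its initialization estimate is corrected (Appendix F). Part (c) is the printed bound.

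In the sub-Gaussian model with $\tilde\delta=O(\delta)$ and $k\delta=O(p\sigma^2)$, we have $\mathcal V=O(\delta^2N)$. When $T_c\ge1$, the first term in (b) therefore matches the drift term of Theorem 1 up to a factor $O(h^{1/3})$.

Appendix D obtains Theorem 2 by substituting Lemma 1 into the next lemma. This lemma replaces Appendices F.2 to F.4 of [1], and we prove it here in full.

**Lemma 2** (Tracking). *Let $0\le\alpha<\beta$, $\Lambda>0$, $\eta\ge0$ and $0<\xi<1$. Let $P_0,\dots,P_L$ be orthogonal projections of rank $k$, and put $Q_\ell=I-P_\ell$. For $1\le\ell\le L$, let $M_\ell$ be symmetric and commute with $P_\ell$. Suppose its eigenvalues are at least $\beta$ on $\operatorname{ran}P_\ell$ and lie in $[0,\alpha]$ on $\operatorname{ran}Q_\ell$. Let $S_\ell$ be fixed matrices, not necessarily symmetric, and suppose that*
$$\|S_\ell-M_\ell\|\le\Lambda,\qquad\|P_\ell-P_{\ell-1}\|\le\eta .$$
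*Then, with probability at least $1-\xi-e^{-p/2}$, the iteration (3) satisfies*
$$d(P_L,\hat U(L))\le\frac{16(\Lambda+\beta\eta)}{\beta-\alpha}+\frac{3\sqrt{pk}}{\xi}\Big(\frac{7\alpha+\beta}{\alpha+7\beta}\Big)^L .$$

*Proof.* Put
$$\tau=\Lambda+\beta\eta,\qquad \epsilon=\frac{16\tau}{\beta-\alpha},\qquad a=\alpha+\frac{\beta-\alpha}8,\qquad b=\beta-\frac{\beta-\alpha}8 .$$
Since $d\le1$, we may assume that $\epsilon\le1$. Define
$$f_\ell(x)=\|Q_\ell x\|-\epsilon\|P_\ell x\| .$$

**Step 1: One inequality.** Fix $x$, and write $u=\|P_{\ell-1}x\|$ and $v=\|Q_{\ell-1}x\|$. Then $\|x\|\le u+v$, and the triangle inequality gives
$$\begin{aligned}
\|Q_\ell S_\ell x\|&\le\alpha\|Q_\ell x\|+\Lambda\|x\|\le\alpha v+\tau(u+v),\\
\|P_\ell S_\ell x\|&\ge\beta\|P_\ell x\|-\Lambda\|x\|\ge\beta u-\tau(u+v).
\end{aligned}$$
Subtract $\epsilon$ times the second line from the first. Since $(1+\epsilon)\tau\le2\tau=\epsilon(\beta-\alpha)/8$ and $\epsilon\le1$,
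$$f_\ell(S_\ell x)\le av-\epsilon bu\le r\,f_{\ell-1}(x)\qquad\text{for every }r\in[a,b].$$
As $r>0$, we can iterate. The product $\Phi=S_L\cdots S_1$ satisfies
$$f_L(\Phi x)\le r^Lf_0(x)\qquad\text{for all }x\in\mathbb R^p,\ r\in[a,b]. \tag{4}$$

**Step 2: Two uses.** Taking $r=a$ in (4) gives
$$\|Q_L\Phi x\|\le\epsilon\|\Phi x\|+a^L\|x\|\qquad\text{for all }x. \tag{5}$$
Taking $r=b$ and $x\in\operatorname{ran}P_0$ gives
$$-\epsilon\|\Phi x\|\le f_L(\Phi x)\le-\epsilon b^L\|x\|.$$
Thus $\Phi$ stretches a $k$-dimensional space by at least $b^L$, so $s_k(\Phi)\ge b^L$. If the columns of $W$ are $k$ leading right singular vectors of $\Phi$, it follows that
$$\|\Phi x\|\ge b^L\|W^\top x\|\qquad\text{for all }x. \tag{6}$$

**Step 3: The random start.** The matrix $W$ does not depend on $G$, so $W^\top G$ is a $k\times k$ standard Gaussian matrix. By Fact 2 in Appendix A, with the stated probability,
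$$\|G\|\le3\sqrt p\qquad\text{and}\qquad s_k(W^\top G)\ge\xi/\sqrt k .$$
On this event, (6) gives $\|x\|\le(3\sqrt{pk}/\xi)\,b^{-L}\|\Phi x\|$ for every $x\in\operatorname{ran}G$. In particular $\Phi G$ has rank $k$, so its range is that of $\hat U(L)$. Substituting in (5),
$$\|Q_Ly\|\le\Big(\epsilon+\frac{3\sqrt{pk}}{\xi}\Big(\frac ab\Big)^L\Big)\|y\|\qquad\text{for all }y\in\operatorname{ran}\hat U(L).$$
This is the claim. ∎

### 5.2 Oja's algorithm

Oja's algorithm multiplies by $I+\zeta x_tx_t^\top$ and orthonormalizes after each observation. Denote its output by $\hat U_{\rm Oja}$. As in [1], we take $\zeta=1/B$ with $B$ an integer dividing $T$.

**Theorem 3** (Oja's algorithm under drift). *In the bounded model, let $\delta\ge12/17$ and $0<\xi<1$. With probability at least $1-1/(2T)-\xi-e^{-p/2}$,*
$$d(A_T,\hat U_{\rm Oja})\le\frac{17e^{\tilde\delta}}{\delta}\Big(e\mathcal M\sqrt{2h/B}+3B\Gamma\Big)+\frac{3\sqrt{pk}}{\xi}\Big(\frac{13}{19}\Big)^{T/B}.$$

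For $B=\Theta((\mathcal M^2h/\Gamma^2)^{1/3})$, the first term is $O(e^{\tilde\delta}(\mathcal M^2h\Gamma)^{1/3}/\delta)$, the rate in [1]. For $\xi=1/(2T)$ and $T/B\ge44\log(6pT)$, the second term is at most $0.7^{T/B}$. The proof is in Appendix E. We do not treat the sub-Gaussian version of this theorem in [2].

## A Preparation for the proofs

We use three standard facts, each of a kind that the original proofs also use. Fact 3 is needed only for Oja's algorithm.

**Fact 1** (Matrix Bernstein; [10, Theorem 6.2], applied to both signs). Let $X_1,\dots,X_B$ be independent, centered, symmetric $p\times p$ matrices with $\|\mathbb EX_i^m\|\le\frac{m!}2\mathcal M^{m-2}\mathcal V$ for all integers $m\ge2$. Then, for $y\ge0$,
$$\mathbb P\Big(\Big\|\frac1B\sum_iX_i\Big\|\ge y\Big)\le2p\exp\Big(-\frac{By^2}{2(\mathcal V+\mathcal My)}\Big).$$

**Fact 2** (Gaussian matrices; [11, 12]). A $p\times k$ standard Gaussian matrix with $k\le p$ has norm greater than $3\sqrt p$ with probability at most $e^{-p/2}$. A $k\times k$ standard Gaussian matrix has $s_k\le\xi/\sqrt k$ with probability at most $\xi$.

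**Fact 3** (Products; [13, Corollary 5.6]). Let $Y_1,\dots,Y_B$ be independent $p\times p$ matrices with $\|\mathbb EY_i\|\le\mu$ and $\|Y_i-\mathbb EY_i\|\le\nu\mu$ almost surely. Then $Z=Y_B\cdots Y_1$ satisfies, for $0\le y\le e$,
$$\mathbb P\big(\|Z-\mathbb EZ\|\ge y\mu^B\big)\le\max\{p,e\}\exp\Big(-\frac{y^2}{2e^2B\nu^2}\Big).$$

## B Proof of Theorem 1

### B.1 Constructing the hypotheses

Put $n=p-k>p/2$, and define
$$\theta=\tfrac13\min\Big\{1,\max\big\{\sqrt{N/T},(\gamma N)^{1/3}\big\}\Big\},\qquad\theta_t=\max\{\theta-(T-t)\gamma,\,0\}.$$
For $\omega\in\{\pm1\}^n$, let
$$u_t=\cos\theta_t\,e_k+\frac{\sin\theta_t}{\sqrt n}\sum_{j=1}^n\omega_je_{k+j},\qquad A_t=\sqrt\delta\,[e_1,\dots,e_{k-1},u_t].$$
The nonzero eigenvalues of $H_t$ all equal $\delta$, and $\|H_t-H_{t-1}\|=\delta|\sin(\theta_t-\theta_{t-1})|\le\Gamma$. Each sequence therefore lies in $\mathrm{Tu}(\delta,\Gamma)$.

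We claim that $\sum_t\theta_t^2\le N/8$. If $\sqrt{N/T}$ attains the maximum in the definition of $\theta$, the sum is at most $T\theta^2\le N/9$. Otherwise $\gamma>0$. Comparison with an integral and the bound $\gamma^2\le N$ then give
$$\sum_t\theta_t^2\le\theta^2+\frac{\theta^3}{3\gamma}\le\frac N9+\frac N{81}<\frac N8 .$$

### B.2 Proving the theorem

Let $\omega$ and $\omega'$ differ in one coordinate. The corresponding covariances have equal determinants, and $\Sigma_t^{-1}=\sigma^{-2}\big(I-\frac{\delta}{\sigma^2+\delta}\Pi_t\big)$. The Kullback–Leibler divergence at time $t$ is thus
$$\tfrac12\operatorname{tr}\big((\Sigma_t')^{-1}(\Sigma_t-\Sigma_t')\big)=\frac p{2N}\big(1-\langle u_t,u_t'\rangle^2\big)\le\frac p{2N}\|u_t-u_t'\|^2\le\frac{4\theta_t^2}N .$$
The total divergence is at most $1/2$. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between the two laws is at most $1/2$.

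Let $\hat P$ project onto the estimate. Put $Z_j=\hat P_{k+j,k}$ and $c=\sin\theta\cos\theta/\sqrt n$. Then
$$d(A_T,\phi)\ge\|(\hat P-\Pi_T)e_k\|\ge\frac1{\sqrt n}\sum_{j=1}^n|Z_j-c\omega_j| .$$
If $\omega$ and $\omega'$ differ only in coordinate $j$, the pointwise bound $|Z_j-c|+|Z_j+c|\ge2c$ gives
$$\mathbb E_\omega|Z_j-c\omega_j|+\mathbb E_{\omega'}|Z_j-c\omega_j'|\ge2c(1-\mathrm{TV})\ge c .$$
Averaged over $\omega$, the risk is therefore at least $\sqrt n\,c/2=\sin(2\theta)/4\ge\theta/\pi$. A maximum of two numbers is at least half their sum, and $6\pi<20$. The theorem follows. ∎

## C Proof of Lemma 1

### C.1 Bounding the block error

For a unit vector $w$, we have $|w^\top X_t^mw|\le\|X_t\|^{m-2}\|X_tw\|^2$. Hence Assumption 1 implies the hypothesis of Fact 1.

The definition of $s$ gives $Bs^2\ge2h(\mathcal V+\mathcal Ms)$. Thus $\|S_\ell-\mathbb ES_\ell\|\le s$, except with probability $2pe^{-h}=1/(2T^2)$. Every time in block $\ell$ lies within $2B$ of $t_\ell$, so $\|\mathbb ES_\ell-\Sigma_{t_\ell}\|\le2B\Gamma$. A union bound over the at most $T$ blocks completes the proof. ∎

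### C.2 Assumption 1 in the sub-Gaussian model

Drop the index $t$ and put $R=p\sigma^2+k\tilde\delta\ge\operatorname{tr}\Sigma$. Constants $C$ depend only on $\kappa$. The standard moment bound for sums of independent sub-Gaussian variables [14, Propositions 2.5.2 and 2.6.1] gives
$$\|w^\top x\|_{L^q}\le C\sqrt{q\,w^\top\Sigma w}\qquad(q\ge1).$$
Applying Minkowski's inequality to $\|x\|^2=\sum_i(e_i^\top x)^2$ yields $\big\|\,\|x\|^2\big\|_{L^q}\le CqR$.

For a unit vector $w$, we have $\|X\|\le\|x\|^2+R$ and $\|Xw\|\le\|x\|\,|w^\top x|+\|\Sigma\|$. With Hölder's inequality, these give
$$\big\|\,\|X\|\,\big\|_{L^q}\le CqR,\qquad\big\|\,\|Xw\|\,\big\|_{L^4}\le C\sqrt{R\|\Sigma\|}.$$
Write $j=m-2$. By Cauchy–Schwarz and $j^j\le e^jj!$,
$$\mathbb E\big[\|X\|^j\|Xw\|^2\big]\le j!\,(CR)^j\cdot CR\|\Sigma\| .$$
Since $\|\Sigma\|\le\sigma^2+\tilde\delta$, Assumption 1 holds with the parameters (2). ∎

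## D Proof of Theorem 2

**Part (a).** Condition on data for which Lemma 1 holds. This does not change the law of $G$. Apply Lemma 2 with $M_\ell=\Sigma_{t_\ell}$, $P_\ell=\Pi_{t_\ell}$ for $\ell\ge1$, $P_0=P_1$, and
$$\alpha=\sigma^2,\qquad\beta=\sigma^2+\delta,\qquad\Lambda=s+2B\Gamma,\qquad\eta=B\Gamma/\delta .$$
The value of $\eta$ is justified by (1). The conclusion of the lemma is (a).

**Part (b).** The gap condition gives $\sigma^2/\delta\le17/12$, so the ratio in (a) is at most $37/55$. By the choice of $B$, both $\sqrt{\mathcal Vh/B}$ and $B\Gamma$ are of order $(\mathcal Vh\Gamma)^{1/3}$.

It remains to treat the term $\mathcal Mh/(B\delta)$. Put $y=\sqrt{\mathcal Vh/B}/\delta$. If $B=\Omega(\mathcal M^2h/\mathcal V)$, this term is $O(y)$. If $\mathcal M\delta\le\mathcal V$, it is at most $y^2$. In that case either $y^2\le y$, or $y>1$ and the claim follows from $d\le1$.

**Part (c).** Take $\xi=1/(2T)$. Since $(0.7\cdot55/37)^{26}>e$, the transient in (b) is at most
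$$6pT\cdot\frac{0.7^L}{9pT}\le0.7^{L+1}\le0.7^{T/B}.\qquad∎$$

## E Proof of Theorem 3

Put $y=e\mathcal M\sqrt{2h/B}$ and $\chi=B/(B+\sigma^2)$. Since $e^{\tilde\delta}\ge\delta$, the claim is trivial unless $y<1/17$, which we now assume.

Testing $X_t$ on a unit vector orthogonal to $x_t$ shows that $\mathcal M\ge\sigma^2$. Therefore $\sigma^2/B\le y<1/17$. This gives $\chi\ge17/18$ and $\chi\delta\ge2/3$.

Neither rescaling an update nor postponing orthonormalization changes the range of the iterate. We may thus use (3) with $L=T/B$, where $S_\ell$ is the ordered product over block $\ell$ of the matrices
$$Y_t=\chi\Big(I+\frac{x_tx_t^\top}B\Big)=I+\frac\chi B(H_t+X_t).$$

Apply Fact 3 with $\mu=e^{\tilde\delta/B}$ and $\nu=\mathcal M/B$, and take a union bound. With probability at least $1-1/(2T)$, every block satisfies $\|S_\ell-\mathbb ES_\ell\|\le e^{\tilde\delta}y$.

Let $M_\ell=(I+\chi H_{\ell B}/B)^B$. Each of the $B$ factors $\mathbb EY_t$ of $\mathbb ES_\ell$ is within $\Gamma$ of $I+\chi H_{\ell B}/B$. All these matrices have norm at most $\mu$. Replacing the factors one at a time gives $\|\mathbb ES_\ell-M_\ell\|\le e^{\tilde\delta}B\Gamma$.

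The matrix $M_\ell$ is the identity on $\ker H_{\ell B}$. By Bernoulli's inequality, its other eigenvalues are at least $1+\chi\delta$. Conditionally on the data, Lemma 2 therefore applies with $P_\ell=\Pi_{\ell B}$ for $\ell\ge1$, $P_0=P_1$, and
$$\alpha=1,\qquad\beta=1+\chi\delta,\qquad\Lambda=e^{\tilde\delta}(y+B\Gamma),\qquad\eta=B\Gamma/\delta .$$
Here $\beta\eta\le\frac{17}{12}e^{\tilde\delta}B\Gamma$ and $16/\chi\le17$, which give the first term of the theorem. Since $\beta\ge5/3$, the ratio in Lemma 2 is at most $13/19$. ∎

## F Discussion of the original statements

### F.1 The transient term

The transient in [1, Appendix F.4] has the prefactor $\sqrt p/(\sqrt p-\sqrt{k-1})$, taken from [3, Lemma 2.5]. In that lemma, however, the symbol $p$ in the denominator counts the columns of the iterate, which here number $k$. The correct factor is $\tau\sqrt p/(\sqrt k-\sqrt{k-1})$, with failure probability $\tau^{-\Omega(1)}+e^{-\Omega(p)}$. Theorem 2(b) with $\xi=1/\tau$ gives this bound. The statement in [2] allows only a polylogarithmic prefactor. The following example contradicts both printed forms.

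Take $k=\sigma=\delta=\tilde\delta=1$, $A_t=e_1$ and $\Gamma=p^{-2}$. Let $x_t=\Sigma_t^{1/2}z_t$, where the entries of the $z_t$ are independent random signs. These data are sub-Gaussian. Since $\|x_t\|^2=p+1$, they also satisfy the bounded model with $\mathcal M=\mathcal V=2(p+1)$. Choose
$$B=\lceil(p^5\log p)^{1/3}\rceil,\qquad L=\lfloor\tfrac14\log_5p\rfloor,\qquad T=LB .$$
For large $p$, the original conditions on the gap, the drift and the block size all hold. Both printed bounds tend to zero as $p\to\infty$.

By Lemma 1, with probability tending to one, every $S_\ell$ has its spectrum in $[1/2,5/2]$. On that event, put $w=\Phi^\top e_1/\|\Phi^\top e_1\|$, which is independent of $G$. Then
$$\frac{|e_1^\top\Phi G|}{\|\Phi G\|}\le5^L\,\frac{|w^\top G|}{\|G\|}.$$
Given the data, the right side has second moment $25^L/p\le p^{-1/2}$. Hence the actual error tends to one in probability.

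### F.2 The lower bound

Take $k=1$ with Gaussian data. Fix $p$, $T$ and $0<\Gamma<\delta$, and let $\sigma\to0$, so that $T_c\to0$. Estimate the subspace by the span of $x_T$.

The component of $x_T$ along $A_T$ is a centered Gaussian variable $g$ of variance at least $\delta$. The orthogonal component is $\sigma z$, where $z$ is an independent standard Gaussian vector in $p-1$ dimensions. Thus
$$d\le\min\{1,\sigma\|z\|/|g|\}\le(\sigma\|z\|/|g|)^{3/4},$$
and the risk is $O(\sigma^{3/4})$ uniformly over $\mathrm{Tu}(\delta,\Gamma)$. The printed lower bound is of the larger order $\sigma^{2/3}$. Hence $\gamma$ cannot in general be replaced by $\Gamma/\delta$ in Theorem 1.
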